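\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case Event Counts in Neuromorphic Sampling of Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuromorphic encoder emits an event whenever its input has moved by a threshold $C$. Kamath and Seelamantula showed that a filtered stream of $K$ pulses can be decoded from $2K+1$ events, and gave a threshold that guarantees at least that many. This paper determines how many events a guarantee of recovery forces the encoder to emit. We consider noiseless encoders that run throughout the observation interval with fixed thresholds, and require them to distinguish all streams whose filtered dynamic range lies in $[1,\kappa]$, where $\kappa\ge10^5$. For every continuous, piecewise continuously differentiable pulse response, of any bandwidth, some stream then triggers $\Omega(\kappa K^{3/2})$ events, even if the delays are known. For Dirac impulses and compactly supported pulses, a kernel built from quadratic residues attains this order with unknown, arbitrarily close delays. The usual alias-cancelling kernels need order $\kappa K^2$ events. For a prescribed threshold $C=K^{-\alpha}$, with $\alpha>0$ fixed and $\kappa,K$ large in terms of $\alpha$, the optimal count has order $\kappa(K/C+K^2C)$ up to a factor $\sqrt{\log K}$. Thus, beyond $C\approx K^{-1/2}$, a coarser threshold increases the worst-case count. The lower bound extends to the single-input multi-output (SIMO) and multi-input multi-output (MIMO) configurations.
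\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{euromorphic} sampling, also called send-on-delta sampling, replaces the clock of an analog-to-digital converter by a comparator. The encoder stays silent until its input has changed by a set amount, and then reports the time and the sign of the change \cite{miskowicz}. This is the principle behind event cameras \cite{gallego}. Each event has to be generated and transmitted, so the number of events is the basic measure of cost.

The designer does not control this number directly. The threshold must be fine enough for the least active signal to be identified, and the same threshold is then applied to the most active one. A filter placed before the encoder can narrow the gap between the two. We ask how far it can do so.

\subsection{Sparse Signals, Dense Events}
We consider streams of $K\ge2$ copies of a known real pulse $\varphi$,
\begin{equation}\label{eq:model}
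x(t)=\sum_{k=0}^{K-1}a_k\varphi(t-\tau_k),\qquad a_k\in\R,\quad \tau_k\in[0,T).
\end{equation}
Such signals have a finite rate of innovation (FRI) \cite{vetterli}. We identify $x$ with the measure $\sum_k a_k\delta_{\tau_k}$ and scale time so that $T=2\pi$. After a sampling kernel $g$, the encoder receives the \emph{response}
\begin{equation}\label{eq:response}
f(t)=\sum_{k=0}^{K-1}a_k\psi(t-\tau_k),\qquad 0\le t\le T,
\end{equation}
where $\psi=\varphi*g$. Periodic models are included by taking $\psi$ periodic. Throughout, $\psi$ is real, continuous and piecewise continuously differentiable on $[-T,T]$. We write
\[
\|f\|=\max_{[0,T]}f-\min_{[0,T]}f
\]
for the dynamic range. The problem is to choose the kernel and the threshold so that all streams with $1\le\|f\|\le\kappa$ can be told apart, while the largest number of events that any of them triggers is as small as possible.

\subsection{Related Literature}
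The closest work is that of Kamath and Seelamantula \cite{source}. They use \emph{alias-cancelling} kernels, such as the sum-of-sincs kernel \cite{tur}, for which $\psi$ is a trigonometric polynomial of degree $K$ with all $2K+1$ coefficients nonzero. Given the initial value, any $2K+1$ events then determine the stream, and $C<\|f\|/(2K+1)$ ensures that they occur. They also treat SIMO and MIMO configurations. Their sample complexity counts the events that the decoder needs. We count the events that the same encoder emits. The two differ because the encoder runs over the whole interval; a device that stops or discards events is outside our model.

FRI signals have also been recovered from other time encoders \cite{alexandru,timeenc,fritem}. In an integrate-and-fire machine, a bias bounds the firing rate from both sides, and rates near the critical one have recently been obtained in shift-invariant spaces \cite{naaman}. A neuromorphic encoder has no such bias, and its event rate is governed by the variation of the input \cite{miskowicz}. Qiu and Xie \cite{qiu} characterize when the crossings of static, equally spaced levels form a stable sampling set for bandlimited signals. We know of no earlier lower bound on the worst-case event count, valid for arbitrary kernels, that exceeds the order of the number of parameters.

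Our lower bound draws on the geometry of normed spaces. Comparing a Dvoretzky--Rogers basis \cite{dr} with its random sums is classical \cite{flm}. Removing a logarithm by a small-ball estimate goes back to Spencer \cite{spencer} and Gluskin \cite{gluskin}, and the variational step in Lemma~\ref{lem:spread} adapts Bobkov's maximal Gaussian measure position \cite{bobkov}. The difficulty here is that nothing limits the complexity of the kernel, so we use the event count itself to control it. Our construction uses the observation, familiar from Logan's work \cite{logan}, that most zeros of a narrowband signal are forced by its carrier. It also uses a genericity argument like Sontag's \cite{sontag}.

\subsection{Contributions of this Paper}
For $\kappa\ge10^5$, we prove that every kernel and threshold that distinguish all streams with $1\le\|f\|\le\kappa$ produce $\Omega(\kappa K^{3/2})$ events on one of them. Alias-cancelling kernels produce $\Omega(\kappa K^2)$ (Section~\ref{sec:lower}). For Dirac impulses or compactly supported pulses, and every $C\le1/54$, we construct a kernel that distinguishes these streams using $O(\kappa(K/C+K^2C))$ events. The worst-case count of the scheme in \cite{source} can therefore be reduced by a factor of order $\sqrt K$, and by no more. For $C=K^{-\alpha}$ with $\alpha>0$ fixed, and $\kappa,K$ large in terms of $\alpha$, the construction is optimal up to a factor of order $\sqrt{\log K}$ (Section~\ref{sec:upper}). Additional encoders on the same response do not improve the order $K^{3/2}$, and neither does a support shared across channels (Section~\ref{sec:multi}). All results concern exact measurements and uniqueness. We begin with the preliminaries (Section~\ref{sec:prelim}).

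\section{Mathematical Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm or the size of a finite set. Logarithms are natural.

\subsection{Neuromorphic Sampling}
\begin{definition}[Encoder and record]
Given a continuous input $f$ and a threshold $C>0$, set $t_0=0$. Let $t_m$ be the first time in $(t_{m-1},T]$, if there is one, at which $|f(t)-f(t_{m-1})|=C$. The $m$th \emph{event} consists of $t_m$ and the sign of this change \cite{source}. The number of events is $N_C(f)$.

A \emph{design} consists of $\psi$ and $Q\ge1$ encoders with thresholds $C=C_1\le\dots\le C_Q$, all receiving $f$. Its \emph{record} consists of $f(0)$ and the events of each encoder.
\end{definition}
The single-channel case is $Q=1$. Two inputs with the same record take the same value at every event time.

\begin{definition}[Faithful design]
Fix $\kappa>1$. A design is \emph{faithful} if the streams with $1\le\|f\|\le\kappa$ form a nonempty class and have pairwise distinct records. It is \emph{faithful at} a set $\tau$ of $K$ distinct delays if this holds for the streams supported in $\tau$. Its \emph{worst-case count} is
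\[
\cN=\sup_{1\le\|f\|\le\kappa}\ \sum_{q=1}^Q N_{C_q}(f),
\]
where $f$ runs over the responses \eqref{eq:response}.
\end{definition}
A faithful design is faithful at every $\tau$ that supports a nonconstant response.

Events depend on the positions of the reference levels, so we compare them with a simpler count. An \emph{$r$-swing} of a continuous scalar or vector function $u$ is an interval $[s,t]$ with $|u(t)-u(s)|\ge r$. Let $m_r(u)$ be the largest number of $r$-swings with disjoint interiors. If $(s,t]$ contains $i$ events, then
\begin{equation}\label{eq:increment}
|f(t)-f(s)|<(i+2)C .
\end{equation}
Together with the intermediate-value theorem, this gives
\begin{equation}\label{eq:swings}
m_{2C}(f)\le N_C(f)\le m_C(f),\qquad m_r(\lambda f)\ge\lfloor\lambda\rfloor\, m_r(f)\quad(\lambda\ge1).
\end{equation}

\begin{lemma}[Minimum number of swings]\label{lem:dim}
Suppose that a design is faithful at $\tau$. Then the responses with delays $\tau$ form a space of dimension $K$, and each of them with $\|f\|\ge1$ satisfies
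\begin{equation}\label{eq:need}
\sum_q m_{C_q/2}(f)\ge K-1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $f_a$ be the response with amplitudes $a\in\R^K$. The map $a\mapsto f_a$ is injective, since a vector in its null space could be added to a member of the class. Write $f_a(t)-f_a(0)=\ip{a}{G(t)}$. Almost every $a$ has the following two properties.

(i) If $G(t)\ne0$ and $\ip{a}{G(t)}$ is an integer multiple of some $C_q$, then $t\in(0,T)$, $G$ is continuously differentiable near $t$, and $f_a'(t)\ne0$. Indeed, the endpoints and break points exclude countably many hyperplanes. Elsewhere, a failure at level $c$ with $G_k(t)\neq0$ makes $a_k$ a critical value of $(c-\sum_{i\ne k}a_iG_i)/G_k$. The theorems of Sard and Fubini then apply.

(ii) For every right endpoint $\beta$ of a component of $\{G\ne0\}$ and every rational $s\in[0,\beta)$, the vector $a$ lies on the boundary of neither of the convex sets $\{b:\pm\ip{b}{G(t)}>0\text{ for all }t\in[s,\beta)\}$. There are countably many such sets, and their boundaries are null.

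Take such an $a$ with $1<\|f_a\|<\kappa$, and suppose that it triggers at most $K-2$ events in total. Choose $b\ne0$ such that $f_b$ vanishes at $0$ and at all event times. We claim that $f=f_a+\epsilon f_b$ has the same record for small $\epsilon$. It suffices to preserve, for each encoder, the strict inequalities $|f(t)-f(t_{m-1})|<C_q$ on $[t_{m-1},t_m)$ and on the closed interval following the last event. By compactness, only times just before an event $t_m$ need attention.

If $G(t_m)\ne0$, then (i) gives a transversal crossing, while $f_b(t)=O(|t-t_m|)$. If $G(t_m)=0$, then $\ip{a}{G(t)}$ has a constant nonzero sign on $[t_{m-1},t_m)$, and (ii) preserves this sign up to $t_m$. This proves the claim, which contradicts faithfulness.

Hence $\sum_qm_{C_q}(f_a)\ge K-1$ on a dense subset of $\{1<\|f_a\|<\kappa\}$. Any $f$ with $\|f\|=1$ is uniformly within $C/4$ of such an $f_a$, which gives \eqref{eq:need}. The case $\|f\|>1$ follows from \eqref{eq:swings}.
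\end{proof}

\subsection{Tools from Convexity and Probability}
We use the following published results. Here $z$ is a standard Gaussian vector.
\begin{enumerate}
\item[(T1)] \emph{John position} \cite{ball,dr}. Every $d$-dimensional normed space has coordinates in which $\|y\|\le|y|$, and in which every $k$-dimensional subspace contains a vector with $|y|=1$ and $\|y\|\ge\sqrt{k/d}$. The second property follows by restricting John's decomposition of the identity to the subspace and taking the trace.

\item[(T2)] \emph{Gaussian inequalities.} For closed convex sets $\cB_i$ symmetric about the origin, $\PP(z\in\bigcap_i\cB_i)\ge\prod_i\PP(z\in\cB_i)$ \cite{royen}. Decreasing the covariance of a centred Gaussian vector, in the semidefinite order, does not decrease the probability of such a set \cite{anderson}.

\item[(T3)] \emph{Hoffmann-J{\o}rgensen inequality} \cite[Prop.~6.7]{lt}. For a finite sum $F=\sum_iF_i$ of independent symmetric random vectors, any seminorm, and $s,v>0$,
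\[
\PP(\|F\|>2v+s)\le4\,\PP(\|F\|>v)^2+\PP(\max_i\|F_i\|>s).
\]

\item[(T4)] \emph{Zigzag theorem} \cite{zigzag}. Every $d$-dimensional subspace of $\R^N$ contains a vector with entries in $[-1,1]$ that has an alternating subsequence $-1,1,-1,\dots$ of length $d$.

\item[(T5)] \emph{Carath\'eodory's theorem} \cite[Ch.~4]{gs}. Any $K$ complex numbers are the Fourier coefficients of orders $1,\dots,K$ of a nonnegative measure on the circle with at most $K$ atoms.
\end{enumerate}

\section{Lower Bounds for Kernel-based Neuromorphic Sampling}\label{sec:lower}

\subsection{Alias-Cancelling Kernels}
For an alias-cancelling kernel, (T5) shows that every real trigonometric polynomial of degree at most $K$ is a response, up to an additive constant. Suppose that the design is faithful and $\kappa\ge2$.

The function $\frac12\cos t$ has dynamic range $1$ and total variation $2$. It has at most $4/C_q$ disjoint swings of size $C_q/2$, and none if $C_q>2$. Lemma~\ref{lem:dim} therefore gives $\sum_{C_q\le2}1/C_q\ge(K-1)/4$. On the other hand, $\frac\kappa2\cos Kt$ triggers $2K\lfloor\kappa/C_q\rfloor\ge\kappa K/C_q$ events in each encoder with $C_q\le2$. We obtain the following proposition.

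\begin{proposition}[Event count of alias-cancelling kernels]\label{prop:alias}
For $\kappa\ge2$, every faithful design with an alias-cancelling kernel has $\cN\ge\kappa K(K-1)/4$.
\end{proposition}

These responses have total variation at most $2K\|f\|$. Hence the admissible threshold $C=1/(2K+2)$ of \cite{source} attains the order $\kappa K^2$.

\subsection{Arbitrary Kernels: Reduction to a Curve}
Now let $\psi$ be arbitrary and let the design be faithful at $\tau$. Fix $0<\eta\le1/4$, and put $\kappa_0=22000/\eta$ and $d=K-1$. By Lemma~\ref{lem:dim}, $C\le2$, and there is a $d$-dimensional space $V$ of responses with delays $\tau$ and $f(0)=0$. The dynamic range is a norm on $V$. Define
\begin{equation}\label{eq:S}
S=\max\Big\{\sum_qm_{2C_q}(f):\ f\in V,\ \|f\|\le\kappa_0\Big\}.
\end{equation}
This is finite by equicontinuity. Scaling a maximizer to dynamic range $\kappa\ge\kappa_0$ and using \eqref{eq:swings} gives
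\begin{equation}\label{eq:NS}
\cN\ge\frac{\kappa}{2\kappa_0}\,S .
\end{equation}

Choose a finite grid such that $\max|f|$ is at most twice the maximum on the grid, for all $f\in V$. By (T4) and $f(0)=0$, some $f\in V$ has $\|f\|\le4$ and $m_1(f)\ge d$. Multiplying by $\kappa_0/4$ yields
\begin{equation}\label{eq:zigzag}
S\ge d/C .
\end{equation}
This estimate suffices for small thresholds. Until the statement of Proposition~\ref{prop:lower}, we assume that
\begin{equation}\label{eq:standing}
d\text{ is large in terms of }\eta,\qquad d^{-1/2}\le C\le2,\qquad S\le d^2C .
\end{equation}

Use the coordinates of (T1) on $V$, and write its elements as $f_y(t)=\ip{y}{\Gamma(t)}$, $y\in\R^d$. Since $\|f_y\|\le|y|$, the curve $\Gamma$ lies in the Euclidean unit ball. The plan is to find about $d/4$ orthonormal vectors whose responses have dynamic range at least $1/2$. Each of these responses has $d$ swings. We then form random responses of bounded dynamic range that inherit many of these swings.

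\subsection{Random Responses of Small Dynamic Range}
We use two kinds of random response $F$, each with an associated number $b$:
\begin{enumerate}
\item[(G)] $F=f_{Mz}$, where the matrix $M$ has operator norm at most $1$. Here $b=4\sqrt{\log d}$.
\item[(S)] $F=\sum_i\xi_if_{e_i}$, where the $e_i$ are orthonormal and the $\xi_i\in\{0,\pm1\}$ are independent, with $\PP(\xi_i=1)=\PP(\xi_i=-1)=\delta/2$ and $\delta=d^{-\eta}$. Here $b=7/\eta$.
\end{enumerate}
In both cases, for every fixed $t$,
\begin{equation}\label{eq:point}
\PP(|F(t)|>b)\le d^{-6}.
\end{equation}
In case (G), this holds because the variance is at most $1$. In case (S), put $s=\log(1/\delta)$. Since $\sum_if_{e_i}(t)^2\le1$, we have $\E e^{sF(t)}\le\exp(\delta(\cosh s-1))\le e$. The probability is thus at most $2e\delta^b=2ed^{-7}$.

The next lemma passes from one time to all times. The bound on $S$ takes the place of a bound on the bandwidth. We write $\osc_JF=\max_JF-\min_JF$.

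\begin{lemma}[Few events imply a small supremum]\label{lem:sup}
In cases \textup{(G)} and \textup{(S)}, $\PP(\|F\|>32b)\le1/d$. Moreover, there is a deterministic partition of $[0,T]$ into at most $d^4$ intervals such that, with probability at least $1-1/d$, every interval $J$ has $\osc_JF\le4Cb+7$.
\end{lemma}
\begin{proof}
For each interval $J$ and each $v>0$, (T3) gives
\begin{equation}\label{eq:HJ}
4\,\PP(\osc_JF>2v+1)\le\big(4\,\PP(\osc_JF>v)\big)^2 .
\end{equation}
In case (S), every summand has norm at most $1$. In case (G), write $F$ as a sum of $N$ independent copies of $F/\sqrt N$ and let $N\to\infty$.

Let $R$ be the least number in $[1,\infty)$ with $\PP(\|F\|>R)\le1/d$, and put $v=2CR/\kappa_0$. By \eqref{eq:S}, $m_v(F)\le S$ whenever $\|F\|\le R$. Starting at $s_0=0$, let $s_{i+1}$ be the first time $s$ with
\[
\PP(\osc_{[s_i,s]}F\ge v)\ge2/d .
\]
If there is no such time, end the partition at $T$. By continuity of the paths, each first time is attained, and every resulting interval has $\PP(\osc_JF>v)\le2/d$.

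For each interval except possibly the last, the conditions $\osc_JF\ge v$ and $\|F\|\le R$ hold together with probability at least $1/d$. Taking expectations shows that there are at most $dS+1\le d^4$ intervals.

Three applications of \eqref{eq:HJ} give $\PP(\osc_JF>8v+7)\le(8/d)^8$. By \eqref{eq:point} and a union bound, with probability at least $1-1/d$, all the oscillations are at most $8v+7$ and all $|F(s_i)|\le b$. The definition of $R$ now gives
\[
R\le2(b+8v+7)\le2b+14+R/2 .
\]
Thus $R\le32b$, and $8v\le4Cb$.
\end{proof}

An unconditioned Gaussian response would lose a factor $\sqrt{\log d}$. We replace this factor by
\[
\Delta=400\sqrt{\log(2+dC^2)},
\]
which is bounded when $C$ has order $d^{-1/2}$.

\begin{lemma}[A well-spread response]\label{lem:spread}
There are a subspace $H\subset\R^d$ with $\dim H\ge d/2$ and a random vector $X$ with $\|f_X\|\le1$ such that, for every $y\in\R^d$,
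\begin{equation}\label{eq:spread}
\PP\Big(|\ip{X}{y}|\ge\frac{|\Pi_Hy|}{4\Delta}\Big)\ge\frac1{48},
\end{equation}
where $\Pi_H$ is the orthogonal projection onto $H$.
\end{lemma}
\begin{proof}
Let $\cB=\{y:\|f_y\|\le\Delta\}$. Among matrices of operator norm at most $1$, choose $M$ to maximize the continuous function
\[
\Phi(M)=|\det M|\;\PP(Mz\in\cB)^2 .
\]
The maximum is positive. By polar decomposition and rotation invariance, we may take $M$ symmetric and positive definite. Let $Y$ be $z$ conditioned on $Mz\in\cB$, and let $X=MY/\Delta$.

\emph{Step 1: conditioning leaves enough variance.} For a unit vector $y$ and $0<s\le1$, replace $M$ by $M(I-(1-s)yy^\top)$. Comparing Gaussian densities shows that $\Phi$ is multiplied by
\[
s\,\Big(s^{-1}\,\E\, e^{-(s^{-2}-1)\ip{Y}{y}^2/2}\Big)^2 .
\]
The logarithmic derivative at $s=1$ is $2\E\ip{Y}{y}^2-1$, and maximality makes it nonnegative. Also $\E\ip{Y}{y}^4\le3$, by applying (T2) to $M^{-1}\cB$ and a slab. The Paley--Zygmund inequality gives $\PP(|\ip{Y}{y}|\ge1/2)\ge1/48$. Therefore, for every $y\in\R^d$,
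\begin{equation}\label{eq:spreadM}
\PP\big(|\ip{X}{y}|\ge|My|/(2\Delta)\big)\ge1/48 .
\end{equation}
Put $r=C\Delta$. Every $r$-swing of the curve $M\Gamma$ is a $2C$-swing of $4f_X$ with probability at least $1/48$. Taking expectations in \eqref{eq:S} yields
\begin{equation}\label{eq:length}
m_r(M\Gamma)\le48S .
\end{equation}

\emph{Step 2: a small-ball estimate.} Let $F=f_{Mz}$. We claim that
\begin{equation}\label{eq:small}
\PP(\|F\|\le\Delta/2)\ge e^{-d/8}.
\end{equation}
If $C>d^{-1/4}$, then $\Delta/2\ge32b$, and Lemma~\ref{lem:sup} suffices. Suppose that $C\le d^{-1/4}$. Then $rb\le1$ and $4Cb\le1$, since $d$ is large.

Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $M\Gamma$ is at distance $r$ from $M\Gamma(\sigma_i)$. By \eqref{eq:length}, this defines at most $48S+1$ times. Group them into consecutive runs of $\lceil1/r\rceil$ times, the last run possibly shorter. There are at most $50d^2C^2\Delta$ runs.

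On one run, $\max_i|F(\sigma_i)|$ is bounded by the sum $Z$ of the first absolute value and the absolute increments. The terms of $Z$ are absolute values of centred Gaussian variables whose standard deviations sum to at most $2$. Jensen's inequality gives $\E e^{Z^2/16}\le\sqrt2$. Hence the condition
\begin{equation}\label{eq:run}
|F(\sigma_i)|\le\Delta/8\quad\text{for all $\sigma_i$ in the run}
\end{equation}
has probability at least $1-2e^{-\Delta^2/1024}$.

Next take the partition of Lemma~\ref{lem:sup}. For each left endpoint $s$, let $\sigma(s)$ be the last $\sigma_i\le s$. The variable $F(s)-F(\sigma(s))$ has standard deviation at most $r\le1/b$. Thus, with probability at least $1/2$,
\begin{equation}\label{eq:residual}
\osc_JF\le8\ \text{ for all }J,\qquad |F(s)-F(\sigma(s))|\le1\ \text{ for all }s .
\end{equation}
If \eqref{eq:residual} holds and \eqref{eq:run} holds for all runs, then $\|F\|\le2(\Delta/8+9)\le\Delta/2$. Each condition defines a closed symmetric convex set of vectors $z$. By (T2),
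\[
\PP(\|F\|\le\Delta/2)\ge\tfrac12\exp\big(-200\,d^2C^2\Delta\,e^{-\Delta^2/1024}\big)\ge e^{-d/8}.
\]
The last step uses $e^{-\Delta^2/1024}\le(2+dC^2)^{-156}$. This proves \eqref{eq:small}.

\emph{Step 3: few eigenvalues are small.} Suppose that $k$ eigenvalues of $M$ are at most $1/2$. Form $M'$ by replacing each eigenvalue $\lambda$ by $\min(2\lambda,1)$. Then $\det M'\ge2^k\det M$. By (T2) and \eqref{eq:small},
\[
\PP(M'z\in\cB)\ge\PP(2Mz\in\cB)\ge e^{-d/8}.
\]
Since $\Phi(M')\le\Phi(M)\le\det M$, we get $2^k\le e^{d/4}$, and so $k\le d/2$. Let $H$ be spanned by the remaining eigenvectors. Then $|My|\ge|\Pi_Hy|/2$, and \eqref{eq:spread} follows from \eqref{eq:spreadM}.
\end{proof}

\subsection{Counting the Events}
Swings of different responses may overlap in time, so they cannot simply be added. The next lemma sorts them into two types. For a curve $u=(u_1,\dots,u_n)$, let $m_h^\infty(u)$ be the largest number of intervals with disjoint interiors, each an $h$-swing of some coordinate.

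\begin{lemma}[Collective and individual swings]\label{lem:curve}
For every continuous curve $u:[0,T]\to\R^n$ with $|u(t)|\le1$, and all $h,r>0$,
\begin{equation}\label{eq:curve}
\sum_{i=1}^n m_{12h}(u_i)\le\frac{r}{h^2}\,m_r(u)+\frac{r^2}{h^2}\,m_h^\infty(u).
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time after $\sigma_l$ at which $u$ is at distance $r$ from $u(\sigma_l)$. There are at most $m_r(u)$ such steps. They cut $[0,T]$ into closed \emph{arcs}, on each of which $|u-u(\sigma_l)|\le r$.

For every $i$, take $m_{12h}(u_i)$ swings with disjoint interiors. Cut each at the first and last $\sigma_l$ that it contains, if any. One of the at most three pieces is a $4h$-swing of $u_i$; select one such piece. It either joins two of the times $\sigma_l$ or lies in one arc.

For pieces of the first type, apply $\theta(y)=\operatorname{sgn}(y)\max(|y|-h,0)$ to each coordinate. The vector $\theta(u(t))$ has at most $h^{-2}$ nonzero entries, and $\theta$ is $1$-Lipschitz. By Cauchy--Schwarz, each step from $\sigma_l$ to $\sigma_{l+1}$ changes $\theta(u)$ by at most $\sqrt2\,r/h$ in the $\ell_1$ norm. Each piece changes its coordinate of $\theta(u)$ by at least $2h$. Hence there are at most $r\,m_r(u)/h^2$ pieces of this type.

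Consider a piece of the second type, in the arc starting at $\sigma_l$. On it, $u_i-u_i(\sigma_l)$ traverses a segment of length $4h$, and hence a segment of length $h$ disjoint from $(-h,h)$. So the piece contains an $h$-swing of $u_i$ throughout which $|u_i-u_i(\sigma_l)|\ge h$. At most $r^2/h^2$ coordinates satisfy this inequality at one time. Thus each time is interior to at most $r^2/h^2$ of these smaller intervals. Greedy colouring from left to right splits them into at most $r^2/h^2$ families with disjoint interiors. Each family has at most $m_h^\infty(u)$ members.
\end{proof}

Applying (T1) repeatedly inside $H$, choose orthonormal vectors $e_1,\dots,e_n\in H$, where $n=\lceil d/4\rceil$, such that $u_i=f_{e_i}$ has $\|u_i\|\ge1/2$. The curve $u=(u_i)$ lies in the unit ball. Lemma~\ref{lem:dim}, applied to each $2u_i$, gives
\begin{equation}\label{eq:total}
\sum_q\sum_im_{C_q/4}(u_i)\ge d^2/4 .
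\end{equation}
We apply Lemma~\ref{lem:curve} with $h_q=C_q/48$ and $r_q=C_q\Delta$, and bound its two terms separately.

By \eqref{eq:spread}, every $r_q$-swing of $u$ is a $2C_q$-swing of $8f_X$ with probability at least $1/48$. Hence
\begin{equation}\label{eq:collective}
\sum_qm_{r_q}(u)\le48S .
\end{equation}

Next let $F=\sum_i\xi_iu_i$, as in (S), and consider an $h_q$-swing of some $u_i$. Whatever the other coefficients are, at least one of the choices $\xi_i=\pm1$ makes it an $h_q$-swing of $F$, that is, a $2C_q$-swing of $96F$. By Lemma~\ref{lem:sup}, $\|96F\|\le21504/\eta\le\kappa_0$ with probability at least $1-1/d$. Both conditions hold with probability at least $\delta/2-1/d\ge\delta/4$. Taking expectations gives
\begin{equation}\label{eq:individual}
\sum_qm^\infty_{h_q}(u)\le4d^\eta S .
\end{equation}

Combining \eqref{eq:curve}--\eqref{eq:individual} and using $C_q\ge C$, we arrive at
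\begin{equation}\label{eq:final}
\frac{d^2}4\le48^2\Big(\frac{48\Delta}{C}+4\Delta^2d^\eta\Big)S .
\end{equation}
We can now state the main result.

\begin{proposition}[Event count of arbitrary kernels]\label{prop:lower}
Let $K\ge2$, $0<\eta\le1/4$ and $\kappa\ge22000/\eta$. Let $\psi$ be continuous and piecewise continuously differentiable. If a design with smallest threshold $C$ is faithful at even one set of $K$ delays, then
\begin{equation}\label{eq:main}
\cN\ge c_\eta\,\kappa\left(\frac KC+\min\Big\{\frac{K^2C}{\sqrt{\log(2+KC^2)}},\ \frac{K^{2-\eta}}{\log K}\Big\}\right),
\end{equation}
where $c_\eta>0$ depends only on $\eta$. In particular, there is an absolute constant $c>0$ such that
\begin{equation}\label{eq:threehalves}
\cN\ge c\,\kappa K^{3/2}\qquad\text{whenever }\kappa\ge10^5 .
\end{equation}
Both bounds are witnessed by a stream with the given delays.
\end{proposition}
\begin{proof}
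By \eqref{eq:NS}, it suffices to bound $S$. The first term in \eqref{eq:main} comes from \eqref{eq:zigzag}. Under \eqref{eq:standing}, the second comes from \eqref{eq:final}. If $S>d^2C$, the second term is immediate. If $C<d^{-1/2}$, or if $d$ is bounded in terms of $\eta$, the second term is at most a constant times the first; recall that $C\le2$.

For \eqref{eq:threehalves}, take $\eta=1/4$ and write $C=\lambda/\sqrt K$. If $\lambda\le1$, use the first term. If $\lambda\ge1$, use the second, noting that $\lambda/\sqrt{\log(2+\lambda^2)}$ is bounded away from zero.
\end{proof}

\section{Sampling with Quadratic-Residue Kernels}\label{sec:upper}
We now construct single-channel designs. The spectrum is chosen so that no response can have an isolated peak, and a carrier converts the resulting side lobes into events.

\subsection{The Response Space}
Fix $0<C\le1/54$. Let $P$ be the largest prime with $P\equiv1\pmod4$ and
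\[
P\le\min\{(24C)^{-2},\,5K\}.
\]
The right side is at least $5$. By the prime number theorem for progressions, $P$ is at least an absolute constant times $\min\{C^{-2},K\}$. Let $n$ be the least multiple of $P$ with $n\ge11K$, so that $3P\le n\le16K$. With $\chi$ the Legendre symbol modulo $P$, put
\[
B=20n^2/P,\qquad \Lambda=\{1\le l\le n:\chi(l)=1\}.
\]
Then $P$ divides $B$, $B\ge60n$, and $|\Lambda|\ge2n/5>4K$. For $\omega\in\R^\Lambda$, define
\[
V_\omega=\Big\{\re\sum_{l\in\Lambda}c_le^{\jj\omega_lt}:\ c_l\in\mathbb C\Big\}.
\]
Let $V_0$ be this space at the integer frequencies $\omega^0_l=B+l$.

An element of $V_0$ may have far more zeros than a response has events. Uniqueness therefore requires comparing the two counts on a suitable part of the interval.

\begin{lemma}[Large increments and few zeros]\label{lem:cells}
For every $f\in V_0$ with $\|f\|=1$, there is a family $U$ of at least $4n$ closed intervals in $(0,2\pi)$, with disjoint interiors, such that:
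\begin{enumerate}
\item[(a)] the absolute increments of $f$ across these intervals sum to at least $6C|U|$;
\item[(b)] every nonzero $w\in V_0$ has at most $|U|+6n$ zeros in their union, counted with multiplicity.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $t^*$ with $|f(t^*)|\ge1/2$. The points $s_i=t^*+\pi i/B$ divide the circle into $2B$ cells. For $w=\re\sum_lc_le^{\jj(B+l)t}$, put
\[
A_w(t)=\re\Big(e^{\jj Bt^*}\sum_{l\in\Lambda}c_le^{\jj lt}\Big).
\]
Then $w(s_i)=(-1)^iA_w(s_i)$. The trigonometric polynomial $A_w$ has degree at most $n$, and it is nonzero if $w$ is.

The absolute increment of $f$ across $[s_i,s_{i+1}]$ is $|D(s_i)|$, where $D(t)=A_f(t)+A_f(t+\pi/B)$. Bernstein's inequality gives
\[
\max|D|\ge(2-\pi n/B)\max|A_f|\ge1/2 .
\]
A second application shows that $|D|\ge1/4$ on an arc of length $1/n$. This arc contains at least $6n/P-1$ grid points. Their orbits under rotation by $2\pi/P$ are distinct and consist of grid points. Associate each grid point with the cell that starts there. Discard the at most two orbits that have a cell containing $0$, and let $U$ consist of the cells of the remaining orbits. Then $|U|\ge6n-3P\ge4n$.

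Since $\chi(-1)=1$, every frequency $l$ of $D$ has $\chi(l)=1$. The quadratic Gauss sum $\sum_{a=0}^{P-1}\chi(a)e^{2\pi\jj al/P}=\chi(l)\sqrt P$ \cite[Ch.~6]{ir} gives
\[
\sum_{a=0}^{P-1}\chi(a)\,D(t+2\pi a/P)=\sqrt P\,D(t).
\]
So the values of $|D|$ on each selected orbit sum to at least $\sqrt P/4\ge6CP$. This proves (a).

For (b), $A_w$ has at most $2n$ zeros, which meet at most $4n$ closed cells. In every other cell, $w$ has opposite signs at the endpoints, and thus has an interior zero. Hence $w$ has at least $2B-|U|-4n$ zeros outside the union of $U$. It has at most $2(B+n)$ zeros on the circle, which proves (b).
\end{proof}

\subsection{Recovery of Pulse Streams}
The frequencies $\omega^0$ miss whole residue classes modulo $P$, so they need not identify the stream. We perturb them slightly.

For $\omega$ near $\omega^0$, the dynamic range is a norm on $V_\omega$, uniformly equivalent to the norm of the coefficients. Each $f\in V_0$ has total variation at most $2(B+n)\|f\|$. By compactness, the total variation is at most $3B\|f\|$ on $V_\omega$, for all $\omega$ near $\omega^0$. Consequently,
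\begin{equation}\label{eq:count}
N_C(f)\le\frac{60n^2}{PC}\,\|f\|=O\Big(\Big(\frac KC+K^2C\Big)\|f\|\Big).
\end{equation}

We claim that, for all $\omega$ sufficiently near $\omega^0$, each $f\in V_\omega$ with $\|f\|\ge1$ is determined within $V_\omega$ by its record. Otherwise, there are $\omega^\nu\to\omega^0$ and distinct $f_\nu,\tilde f_\nu\in V_{\omega^\nu}$ with equal records and $\|f_\nu\|\ge1$. Put $w_\nu=f_\nu-\tilde f_\nu$. Along a subsequence,
\[
f_\nu/\|f_\nu\|\to f,\qquad w_\nu/\|w_\nu\|\to w,
\]
locally uniformly in the complex plane, where $f,w\in V_0$ have dynamic range $1$. Take $U$ from Lemma~\ref{lem:cells}. For large $\nu$, the absolute increments of $f_\nu$ across $U$ sum to at least $5C|U|$. By \eqref{eq:increment}, at least $3|U|\ge|U|+8n$ events lie in the union of $U$. Each is a zero of $w_\nu$. By Hurwitz's theorem, $w$ has at least that many zeros there, with multiplicity. This contradicts Lemma~\ref{lem:cells}(b) and proves the claim.

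It remains to recover the stream from its response. Let $\varphi$ be a Dirac impulse or a nonzero integrable pulse of compact support. Choose a smooth, compactly supported $g$ that equals $\sum_{l\in\Lambda}\cos\omega_lt$ on a sufficiently long interval about the origin. On $[0,T]$, the response then lies in $V_\omega$ and has coefficients
\[
c_l=\hat\varphi(\omega_l)\sum_ka_ke^{-\jj\omega_l\tau_k}.
\]
The Fourier transform $\hat\varphi$ is a nonzero entire function, so for almost every $\omega$ all the $\hat\varphi(\omega_l)$ are nonzero.

Suppose that two distinct streams then give the same coefficients. Their difference defines a function
\[
\rho(v)=\sum_{k=1}^{2K}a'_k\cos(v\tau'_k)
\]
that vanishes at every $\omega_l$. It is not identically zero, because cosines of distinct nonnegative frequencies are linearly independent. Each $\omega_l$ is therefore a simple zero of $\rho$ or of one of its derivatives. By the implicit function theorem, that zero is locally a smooth function of $(a',\tau')\in\R^{4K}$. All such vectors $\omega$ thus lie in countably many smooth images of open subsets of $\R^{4K}$. These images are null, because $|\Lambda|>4K$.

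Hence almost every $\omega$ near $\omega^0$ gives a faithful design. Together with \eqref{eq:count}, this proves the following proposition.

\begin{proposition}[Recovery with a quadratic-residue kernel]\label{prop:upper}
Let $\varphi$ be a Dirac impulse or a nonzero integrable pulse of compact support. For every $K\ge2$ and $0<C\le1/54$, there is a smooth, compactly supported kernel such that a single encoder with threshold $C$ is faithful for every $\kappa>1$, and
\[
\cN\le c'\kappa\,\big(K/C+K^2C\big).
\]
Here $c'$ is an absolute constant, and no separation of the delays is required.
\end{proposition}

Take $C=1/(54\sqrt K)$ and compare with \eqref{eq:threehalves}. For a prescribed threshold $C=K^{-\alpha}$, compare instead with \eqref{eq:main}, using $\eta=\min\{\alpha/2,1/4\}$. The two comparisons give the following summary.

\begin{proposition}[Optimal event count]\label{prop:sharp}
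Let $\varphi$ be as in Proposition~\ref{prop:upper}, and consider faithful single-channel designs with $\psi$ continuous and piecewise continuously differentiable.
\begin{enumerate}
\item[(a)] For $K\ge2$ and $\kappa\ge10^5$, the least worst-case count over all kernels and thresholds is $\Theta(\kappa K^{3/2})$, with absolute constants.
\item[(b)] Fix $\alpha>0$. Let $C=K^{-\alpha}\le1/54$ and $\kappa\ge\max\{10^5,44000/\alpha\}$. If $\alpha\ge1/2$, the least worst-case count over all kernels is $\Theta(\kappa K^{1+\alpha})$. If $\alpha<1/2$, it is $\Omega(\kappa K^{2-\alpha}/\sqrt{\log K})$ and $O(\kappa K^{2-\alpha})$. The constants depend only on $\alpha$.
\end{enumerate}
\end{proposition}

\section{Multichannel Neuromorphic Sampling}\label{sec:multi}

\subsection{SIMO Neuromorphic Sampling}
In the SIMO configuration of \cite{source}, one response is sent to $Q$ encoders with different thresholds. Propositions~\ref{prop:alias} and~\ref{prop:lower} already cover this case, with constants independent of $Q$. For the upper bound, use Proposition~\ref{prop:upper} in one encoder and give the others thresholds above $\kappa$. Thus extra encoders can share the events, but cannot reduce the order of their worst-case total.

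\subsection{MIMO Neuromorphic Sampling}
In the MIMO configuration, $Q$ streams share their delays, and each has its own amplitudes and its own encoder. Faithfulness now refers to the $Q$-tuples in which every response has dynamic range in $[1,\kappa]$.

Fix the delays $\tau$ of one such tuple, adding delays with zero amplitudes if needed. Varying the amplitudes of one stream at a time shows that each channel is faithful at $\tau$. Proposition~\ref{prop:lower} gives, for each channel, a stream with these delays and at least $c\kappa K^{3/2}$ events. These streams form an admissible tuple. Conversely, Proposition~\ref{prop:upper} can be used in every channel. We collect both conclusions.

\begin{proposition}[Optimal multichannel event counts]
Under the assumptions of Proposition~\ref{prop:sharp}\textup{(a)}, and for every $Q\ge1$, the least worst-case total number of events of a faithful design is $\Theta(\kappa K^{3/2})$ in the SIMO configuration and $\Theta(\kappa QK^{3/2})$ in the MIMO configuration.
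\end{proposition}

\section{Conclusions}
We determined the order of the number of events that a continuously running neuromorphic encoder must emit to distinguish all streams of $K$ Dirac impulses or compactly supported pulses with filtered dynamic range in $[1,\kappa]$, for $\kappa\ge10^5$. It is $\kappa K^2$ for alias-cancelling kernels and $\kappa K^{3/2}$ for the best piecewise smooth response. In this setting, no choice of kernel or thresholds brings the worst-case count down to the order of the number of parameters.

Three questions remain. The constant $10^5$ has not been optimized, and we do not know how far it can be lowered. For $C=K^{-\alpha}$ with $\alpha<1/2$, the bounds differ by a factor $\sqrt{\log K}$. Finally, the quadratic-residue kernel guarantees uniqueness, but we have not given an efficient decoder for it or analysed its sensitivity to noise.

\end{document}
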